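# Closed-Form Measurement Feedback for Polynomial Interconnected Systems via Control Vector Lyapunov Functions: Existence and Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the static decentralized controller guaranteed by an output control vector Lyapunov function (OCVLF) can be written as a finite formula, possibly with case distinctions. The system and the OCVLF triple are assumed to be polynomial, or more generally semialgebraic, and to have the small control property. It is shown that a subsystem with $l$ outputs needs only radicals and algebraic functions of $l-1$ variables, whatever the numbers of states and inputs. In particular, radicals suffice for scalar outputs. For $l\ge2$, algebraic functions of $k$ variables suffice for all such systems if and only if they suffice to express every semialgebraic function of $l-1$ variables. Finally, a three-state polynomial system is given that has a quadratic OCVLF and a Lipschitz decentralized stabilizer, but is unstable under every static decentralized law built from radicals, exponentials, logarithms, arctangents and sines of bounded arguments.

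## 1. Introduction

Vector Lyapunov functions reduce the stability analysis of a large-scale system to one inequality per subsystem and a comparison system of low order [1]. They were adapted to state feedback design in [2, 3].

For a scalar control Lyapunov function, Artstein [4] obtained a stabilizing state feedback from a partition of unity, and Sontag [5] replaced the partition by a formula with one square root. Formulas of this kind have since been developed for some non-affine inequalities [6] and for several simultaneous affine inequalities [7, 8]. For an arbitrary finite number of affine inequalities, the controller in [9] is defined by a convex minimization. These constructions require the controller to know the coefficients of the inequalities. Under measurement feedback it does not, and one control value must serve all states that are consistent with the output.

Artstein's argument was extended to output feedback in [10]. Xu and Ugrinovskii [11] extended it to decentralized output feedback by introducing the OCVLF. They point out that their partition of unity is not constructive, and they derive a Sontag-type formula under an additional dissipation condition. This suggests the question studied here: *if the system and its OCVLF are polynomial, which functions are needed to write down a stabilizing controller?* The formula may be tailored to the system, and it need not be certified by the given OCVLF.

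For semialgebraic data with the small control property, and for the classes of formulas defined in Section 2, the contribution has three parts.

1. A subsystem with $l$ outputs needs only radicals and algebraic functions of $l-1$ variables (Theorem 7). Thus scalar outputs always admit a controller in radicals, with no dissipation condition.
2. For $l\ge2$, the number $l-1$ can be lowered to $k$ exactly when all semialgebraic functions of $l-1$ variables reduce to algebraic functions of $k$ variables (Theorem 9). An improvement for $l=4$ would contradict the conjecture in the algebraic form of Hilbert's thirteenth problem.
3. With two outputs, a stabilizing controller in closed form may fail to exist, even if it is allowed to be discontinuous and to solve polynomial equations of any prescribed bounded degree (Theorem 10).

Galois theory has been applied before to the equations of exact pole placement [12]. Stabilization is different, because it imposes inequalities and a stabilizing linear gain can always be rounded. Recent hardness results [13, 14] concern the search for such a gain rather than the form of the control law. We are not aware of an earlier polynomial control-affine system with a Lipschitz stabilizing output feedback but no closed-form one, or of an earlier bound in terms of the output dimension. The tools are classical, and come from real algebraic geometry [15], valuation theory [16], transseries [17, 18] and Liouville's theory of elementary functions [19].

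Section 2 states the problem. Section 3 contains the results and their proofs. Two examples follow in Section 4, and Section 5 concludes.

*Notation & Definition:* $\|\cdot\|$ is the Euclidean norm, and $S_\rho$ is the closed ball of radius $\rho$ about the origin. A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. The letter $\mathcal R$ denotes a real closed field containing $\mathbb R$. For a semialgebraic set $X$, the set defined over $\mathcal R$ by the same inequalities is $X(\mathcal R)$. The residue field of a valued field $F$ is $\bar F$.

## 2. Problem Formulation

Consider the interconnected system
$$
\dot x_i=f_i(x)+g_i(x)u_i,\qquad y_i=h_i(x_i),\qquad i=1,\dots,\mathbf n, \tag{1}
$$
where $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^{l_i}$, $f_i(0)=0$ and $h_i(0)=0$. Throughout, $f_i,g_i,h_i$ are continuous and semialgebraic. A continuous decentralized law $u_i=\Gamma_i(y_i)$ *stabilizes* (1) if the origin is Lyapunov stable and all solutions starting near it converge to it.

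A *formula* is a finite expression built from variables and real constants by operations from the following list.

- **(F1)** The four arithmetic operations, and the radicals $t^{1/q}$ for $t>0$.
- **(F2)** Case distinctions "if $\phi>0$ then $\psi$, else $\chi$". Only the selected branch has to be defined.
- **(F3$_k$)** Algebraic functions of $k$ variables: the $j$-th smallest real root $s$ of $Q(t_1,\dots,t_k,s)$, where $Q$ is a fixed real polynomial, monic in $s$.
- **(F4)** $\exp$, $\log$, $\arctan$, and the restrictions of $\sin$ to the intervals $(-N,N)$, $N\in\mathbb N$.
- **(F5$_D$)** The $j$-th smallest real root of $s^e+t_1s^{e-1}+\dots+t_e$, for $e\le D$.

Let $\mathcal A_k$ be the class of formulas using (F1), (F2) and (F3$_k$). Let $\mathcal E_D$ be the class using (F1), (F2), (F4) and (F5$_D$). The same symbols denote the functions that these formulas define.

**Remark 1.** The class $\mathcal A_0$ consists of the piecewise formulas in radicals. It contains Sontag's formula, $\max$, $\operatorname{sign}$, saturations, and the indicator function of every semialgebraic set. The class $\mathcal E_D$ contains $\mathcal A_0$, real powers, $\tanh$, and finite neural networks with ReLU or logistic activations. Terms such as $\sin(1/\|y\|)$ are not admitted.

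**Problem 1.** Suppose that (1) has a semialgebraic OCVLF triple. Determine, in terms of the output dimensions $l_i$, which of these classes are guaranteed to contain a stabilizing decentralized law.

## 3. Decentralized Stabilization by Finite Formulas

### 3.1. Preliminaries

We first recall the notions introduced in [11].

**Definition 1.** Let $V=(V_1(x_1),\dots,V_{\mathbf n}(x_{\mathbf n}))$ have positive definite $C^1$ components. Let $\Lambda:\mathbb R_+^{\mathbf n}\to\mathbb R^{\mathbf n}$ be locally Lipschitz and quasimonotone nondecreasing, and let the origin be an asymptotically stable equilibrium of $\dot z=\Lambda(z)$. Put
$$
\Delta_i(x,u_i)=L_{f_i}V_i(x)+L_{g_i}V_i(x)u_i-\Lambda_i(V(x)).
$$
Then $\{V,\Lambda,S_\rho\}$ is an *OCVLF triple* if, for each $i$:

- (i) for every $y_i\ne0$ there is $u_i$ such that $\Delta_i(x,u_i)<0$ for all $x\in S_\rho$ with $h_i(x_i)=y_i$;
- (ii) $\Delta_i(x,0)<0$ for all $x\in S_\rho\setminus\{0\}$ with $h_i(x_i)=0$.

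The *small control property* holds if in (i) one can take $\|u_i\|<\mu_i(y_i)$, where $\mu_i$ is continuous and positive definite. The triple is called polynomial, or semialgebraic, if $V$ and $\Lambda$ are.

By the comparison principle [1], a continuous law stabilizes (1) whenever
$$
\Delta_i\big(x,\Gamma_i(h_i(x_i))\big)<0\qquad\text{for all }x\in S_\rho\setminus\{0\}\text{ and all }i. \tag{2}
$$

**Definition 2.** A formula is *regular* at a point if it has no case distinctions, is defined at that point, and takes roots in (F3$_k$) and (F5$_D$) only of polynomials that have no multiple complex root there.

The regular points of a formula form an open set, on which the formula is real analytic. For a formula in $\mathcal A_k$ this set is semialgebraic, and the formula can be evaluated over any $\mathcal R$.

Call a field $F$ with $\mathbb R\subset F\subset\mathcal R$ *$k$-closed* if it is closed under radicals of positive elements and, for all $t_1,\dots,t_k\in F$, contains every element of $\mathcal R$ algebraic over $\mathbb R(t_1,\dots,t_k)$. Formulas in $\mathcal A_k$ map such a field into itself.

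For $\eta\in\mathcal R^l$, let $L_k(\eta)$ be the set of values at $\eta$ of the formulas in $\mathcal A_k$ that are regular at $\eta$. This field is $k$-closed. Indeed, let $\beta$ be algebraic over $\mathbb R(t)$, and let $q(t)\ne0$ be a common denominator of the coefficients of its minimal polynomial. Then $q(t)\beta$ is a root of a monic polynomial $Q(t,\cdot)$ without multiple roots.

The first two lemmas collect published facts. For the first, see [15, Chapters 2, 5 and 7]. For the second, see [16, Sections 3.3, 4.1 and 4.3].

**Lemma 1.**

- (i) A first-order formula of ordered fields with real parameters is equivalent, over all $\mathcal R$, to a single quantifier-free formula. First-order statements transfer between a real closed field and its real closed extensions.
- (ii) An open (closed) semialgebraic set is a finite union of sets defined by finitely many strict (nonstrict) polynomial inequalities.
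- (iii) As $r\to0^+$, a semialgebraic function of $r$ is either eventually zero or asymptotic to $cr^\gamma$ with $c\ne0$ and $\gamma\in\mathbb Q$.
- (iv) Let $w$ be continuous and semialgebraic on a locally closed semialgebraic set $X$. If $\phi$ is continuous and semialgebraic on $\{w\ne0\}$, then some $w^N\phi$, extended by zero, is continuous on $X$. If $X$ is compact and $\psi$ is continuous and semialgebraic on $X$ and vanishes wherever $w$ does, then $|\psi|^N\le c|w|$ for some $N,c$.
- (v) A continuous semialgebraic function on a closed semialgebraic set has a continuous semialgebraic extension to the whole space. Every semialgebraic function is continuous on each member of a finite partition of its domain into locally closed semialgebraic sets.
- (vi) Let $X$ and the members of a family $\{X_\alpha\}$ be semialgebraic. If $X(\mathcal R)\subset\bigcup_\alpha X_\alpha(\mathcal R)$ for every $\mathcal R$, then finitely many $X_\alpha$ cover $X$.

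**Lemma 2.**

- (i) A convex subring of a real closed field is a Henselian valuation ring with real closed residue field.
- (ii) (Ostrowski.) Let $F$ be Henselian, with divisible value group and residue characteristic zero. Then $[F':F]=[\bar F':\bar F]$ for every finite extension $F'$ of $F$.

The next lemma is responsible for the saving of one variable. Its dimension count is the one in Abhyankar's inequality.

**Lemma 3.** Let $\eta\in\mathcal R^l$, and let $r=\|\eta\|>0$ be infinitesimal. Let $\beta\in\mathcal R$ be algebraic over $\mathbb R(\eta)$, with $|\beta|\le r^{-N}$ for some $N\in\mathbb N$. Then for every $M\in\mathbb N$ there is $\lambda\in L_{l-1}(\eta)$ with $|\beta-\lambda|\le r^M$.

*Proof.* We may assume that $\mathcal R$ is the real closure of $\mathbb R(\eta)$. Write $L=L_{l-1}(\eta)$ and
$$
v(a)=\sup\{q\in\mathbb Q:|a|\le r^q\}\in[-\infty,\infty],\qquad a\in\mathcal R.
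$$
The set $\mathcal O=\{v>-\infty\}$ is a convex subring with maximal ideal $\mathfrak m=\{v=\infty\}$. The function $v$ induces a real-valued valuation on $E=\mathcal O/\mathfrak m$, with convex valuation ring. By Lemma 2(i), $E$ is real closed and Henselian, and $\bar E$ is real closed. Let $E_0$ be the image of $L\cap\mathcal O$ in $E$. Since $\mathcal R$ is algebraic over $L$, the field $E$ is algebraic over the field $E_0$. Since $L$ is closed under radicals, the value group of $E_0$ is divisible.

We claim that $\bar E_0=\bar E$. Take $t_1,\dots,t_e\in L$ of value zero whose residues are algebraically independent over $\mathbb R$. Every nonzero real polynomial in $t$ has value zero, while $v(r)=1$. The nonzero terms of a sum $\sum_jp_j(t)r^j$ therefore have distinct values. Hence $t_1,\dots,t_e,r$ are algebraically independent, and $e\le l-1$.

Choose $e$ maximal. The real closure $F$ of $\mathbb R(t)$ in $\mathcal R$ lies in $L$, because $L$ is $(l-1)$-closed. The valuation is trivial on $\mathbb R(t)$ and thus on $F$, so $F$ embeds in $\bar E_0$. The ordered field $\bar E$ is algebraic over the real closed image of $F$, and therefore equals it. This proves the claim.

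Let $E_1$ be the closure of $E_0$ in $E$ in the topology of $v$. It has the same value group and residue field as $E_0$. It is also Henselian. Indeed, a simple residual root of a polynomial over its valuation ring lifts to a root in $E$. The Newton iterates lie in $E_1$, and they converge to that root because $v$ is real-valued. Lemma 2(ii) now gives $E_1=E$. Since $\beta\in\mathcal O$, there is $\lambda\in L$ with $v(\beta-\lambda)>M$. ∎

The remaining lemmas concern limits of formulas and will give the lower bounds.

**Lemma 4.** Let $\Phi(r,\theta)$ be a formula in $\mathcal A_k$, and let $X$ be semialgebraic. Suppose that, for each $\theta\in X$, $\Phi(r,\theta)$ is defined for small $r>0$ and has a finite limit $\alpha(\theta)$ as $r\to0^+$. Then $\alpha$ is given on $X$ by a formula in $\mathcal A_k$.

*Proof.* The function $\alpha$ is semialgebraic by Lemma 1(i). Fix $\mathcal R$ and $\theta\in X(\mathcal R)$, and put $H=L_k(\theta)$. Let $T^*$ be the real closed field of Puiseux series over $\mathcal R$ in a positive infinitesimal $\epsilon$. The series with coefficients in $H$ form a Henselian subfield $T$ with residue field $H$.

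We show that $T$ is $k$-closed in $T^*$. It is closed under radicals by the binomial series. Given $t_1,\dots,t_k\in T$, let $F$ be the algebraic closure of $\mathbb R(t)$ in $T$. Then $F$ is Henselian with divisible value group, and $\bar F\subset H$ has transcendence degree at most $k$ over $\mathbb R$. Any $c\in\mathcal R$ algebraic over $\bar F$ therefore lies in $H$. By Hensel's lemma, $c$ is the residue of an element of $T$ algebraic over $F$, so $c\in\bar F$. Consequently every finite extension of $F$ in $T^*$ has residue field $\bar F$, and equals $F$ by Lemma 2(ii).

It follows that $\Phi(\epsilon,\theta)$, which is defined by transfer, belongs to $T$. Also by transfer, its distance from $\alpha(\theta)$ is smaller than every positive element of $\mathcal R$. Thus $\alpha(\theta)$ is its constant coefficient, and $\alpha(\theta)\in L_k(\theta)$.

By Lemma 1(vi), finitely many of the semialgebraic sets
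$$
\{\theta\in X:\ \phi\text{ is regular at }\theta,\ \phi(\theta)=\alpha(\theta)\},\qquad\phi\in\mathcal A_k,
$$
cover $X$. Case distinctions combine the corresponding formulas into one. ∎

The following lemma uses the standard construction of grid-based transseries [17, 18]. We give the proof because both convergence and the field of coefficients matter here.

**Lemma 5.** Let $H\subset\mathbb R$ be a field closed under (F1), (F4) and (F5$_D$). Let $\Phi(r)$ be a formula in $\mathcal E_D$ with constants in $H$, defined for all small $r>0$. Then $\Phi$ is continuous for small $r>0$ and has a limit in $H\cup\{\pm\infty\}$ as $r\to0^+$.

*Proof.* *Step 1: fields of series.* Call a multiplicative group $G$ of germs at $0^+$ of positive continuous functions a *scale* if every element other than $1$ tends to $0$ or to $\infty$. Let $T(G)$ consist of the germs
$$
\phi=m_0A(m_1,\dots,m_p)=\sum_{\alpha\in\mathbb N^p}A_\alpha\,m_0m^\alpha ,
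$$
where $m_0,\dots,m_p\in G$, the germs $m_1,\dots,m_p$ tend to zero, and $A$ is a convergent power series over $H$. Such a germ is *small* if one can take $m_0=1$ and $A(0)=0$. The set $T(G)$ is a ring. To add two elements, factor out the larger $m_0$ and, unless the two factors are equal, use their ratio as a new variable.

By Dickson's lemma, every subset of $\mathbb N^p$ has finitely many minimal elements. This has three consequences.

- Each element of $G$ equals $m_0m^\alpha$ for only finitely many $\alpha$.
- Every nonempty set of these monomials has an asymptotically largest member.
- If all monomials of a subseries are $o(n)$, where $n\in G$, then the subseries is $n$ times a small germ. To see this, group its terms under the minimal exponents $\alpha^j$ and use the germs $m_0m^{\alpha^j}/n$ as new variables.

After collecting equal monomials, every nonzero $\phi$ thus has the form
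$$
\phi=cn(1+\varepsilon),\qquad c\in H\setminus\{0\},\quad n\in G,\quad\varepsilon\text{ small}. \tag{3}
$$
So $T(G)$ is a field, by the geometric series. Its elements have eventually constant sign and have limits in $H\cup\{\pm\infty\}$.

Let $T^\uparrow(G)$ be the additive group of series all of whose monomials tend to $\infty$. By (3), its nonzero elements tend to $\pm\infty$. Every $\phi\in T(G)$ splits as
$$
\phi=\phi^\uparrow+c+\varepsilon,\qquad\phi^\uparrow\in T^\uparrow(G),\quad c\in H,\quad\varepsilon\text{ small}. \tag{4}
$$

*Step 2: the operations (F1), (F2) and (F4).* Let $G_0$ be generated by the rational powers of $1/r$, $\log(1/r)$, $\log\log(1/r),\dots$, and put $G_{j+1}=\exp T^\uparrow(G_j)$. These are scales. We have $G_0\subset G_1$, and hence $G_j\subset G_{j+1}$ by induction. Their union $G$ satisfies $G=\exp T^\uparrow(G)$.

The field $T=T(G)$ is closed under $\log$ by (3) and under $\exp$ by (4), and therefore under radicals. It is closed under case distinctions because signs are eventually constant. A bounded element has the form $c+\varepsilon$, and the Taylor coefficients of $\sin$ and $\arctan$ at $c$ lie in $H$. For unbounded $\phi$, use $\arctan\phi=\pm\pi/2-\arctan(1/\phi)$. Thus $T$ is closed under (F4).

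*Step 3: roots.* The bounded germs form a valuation ring of $T$, with residue field $H$ and divisible value group. It is Henselian, since the analytic implicit function theorem lifts a simple residual root by a convergent power series over $H$.

Let the germ $\beta$ be the $j$-th real root of a monic polynomial over $T$ of degree at most $D$. For $q\in T[s]$, quantifier elimination determines the sign of $q(\beta)$ from the signs of finitely many integer polynomials in the coefficients. This sign is therefore eventually constant. Hence $T[\beta]$ is an integral domain of dimension at most $D$ over $T$, and so it is an ordered field. Comparison with rational constants shows that its elements have limits in $[-\infty,\infty]$.

The finite limits form its residue field $H'\subset\mathbb R$. Lemma 2(ii) gives $[H':H]=[T[\beta]:T]\le D$. Since $H$ is closed under (F5$_D$), we get $H'=H$, and so $\beta\in T$. Induction on the formula now gives $\Phi\in T$. ∎

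For odd $d$, let $B_d:\mathbb R\to\mathbb R$ be the inverse of $s\mapsto s^d+s$. It is real analytic, and $|B_d(\tau)|\le|\tau|$. The tower argument in the next proof is classical; see [19].

**Lemma 6.** Let $d\ge5$ be odd and let $\Sigma\subset\mathbb R$ be countable. Let $H_\tau$ be the smallest field containing $\Sigma\cup\{\tau\}$ that is closed under (F1), (F4) and (F5$_{d-1}$). Then $B_d(\tau)\notin H_\tau$ for all but countably many real $\tau$.

*Proof.* Every element of $H_\tau$ is the value of a formula in $\mathcal E_{d-1}$ that has constants in $\Sigma\cup\mathbb Q$ and is regular at $\tau$. This is because a root can always be taken from its minimal polynomial over the field of such values. There are countably many of these formulas. If the lemma fails, one of them is regular and equal to $B_d$ on an uncountable set. That set contains one of its accumulation points, and near this point the two analytic functions coincide.

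Writing sines through complex exponentials, we obtain a tower of differential fields of meromorphic germs
$$
\mathbb C(\tau)=F_0\subset\dots\subset F_J,\qquad B_d\in F_J,\qquad F_{j+1}=F_j(e).
$$
At each step, $e'\in F_j$, or $e'/e\in F_j$, or $e$ has degree less than $d$ over $F_j$.

We show that the Galois group of $s^d+s-\tau$ over each $F_j$ contains the alternating group $A_d$. The $d-1$ critical points of $s^d+s$ are simple, and the critical values $(1-1/d)s$ are distinct. The group over $F_0$ is therefore transitive and generated by transpositions, so it is the full symmetric group.

A transcendental step does not change the group. For an algebraic step, let $N$ be the normal closure of $F_{j+1}/F_j$. If $e'\in F_j$ or $e'/e\in F_j$, the conjugates of $e$ differ from $e$ by additive or multiplicative complex constants, so $\operatorname{Gal}(N/F_j)$ is abelian. In the remaining case its order is at most $(d-1)!<|A_d|$. The group of $s^d+s-\tau$ over $N$ is normal in its group over $F_j$, and the factor group is a quotient of $\operatorname{Gal}(N/F_j)$. This normal subgroup is therefore nontrivial, and it contains $A_d$ because $d\ge5$. So does the group over $F_{j+1}\subset N$.

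Thus $s^d+s-\tau$ is irreducible over $F_J$, which contradicts $B_d\in F_J$. ∎

### 3.2. Formulas Obtained from an OCVLF

**Theorem 7.** Suppose that (1) has a semialgebraic OCVLF triple, and fix $q\in\mathbb N$. Then there are laws
$$
\Gamma_i\in\mathcal A_{l_i-1},\qquad\Gamma_i(0)=0,
$$
of class $C^q$ on $\mathbb R^{l_i}\setminus\{0\}$, that satisfy (2). Under the small control property they can be chosen with $\|\Gamma_i(y_i)\|\le C\|y_i\|^\gamma$ for some $C,\gamma>0$. They are then continuous and stabilize (1). In particular, $\Gamma_i$ is a piecewise formula in radicals whenever $y_i$ is scalar.

*Proof.* Fix $i$ and write $l,m,y,u$ for $l_i,m_i,y_i,u_i$. Let
$$
\Omega=\{(y,u):\ y\ne0,\ \ \Delta_i(x,u)<0\text{ for all }x\in S_\rho\text{ with }h_i(x_i)=y\}.
$$
This set is semialgebraic, and it is open because $S_\rho$ is compact. Its fibres $\Omega_y$, $y\ne0$, are convex and nonempty. There is $r_0>0$ such that $\Omega_y=\mathbb R^m$ for $\|y\|\ge r_0$.

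*Step 1: power bounds.* The function $\sigma(y)=\inf\{\|u\|:u\in\Omega_y\}$ is semialgebraic, locally bounded on $\mathbb R^l\setminus\{0\}$, and zero for $\|y\|\ge r_0$. Lemma 1(iii), applied to $\sup_{\|y\|=r}\sigma(y)$, gives $\sigma(y)<C\|y\|^\gamma$ for some $C>0$ and $\gamma\in\mathbb Q$. Under the small control property this supremum tends to zero with $r$, so we can take $\gamma>0$.

Replace $\Omega$ by its intersection with $\{\|u\|<C\|y\|^\gamma\}$. It remains open and semialgebraic, with nonempty convex fibres, and $0\in\Omega_y$ for $\|y\|\ge r_0$.

Let $\delta(r)$ be the supremum of the $\delta\le1$ such that every fibre $\Omega_y$ with $\|y\|=r$ contains an open ball of radius $\delta$. This function is semialgebraic. By openness of $\Omega$, it has a positive lower bound on each compact subset of $(0,\infty)$. Hence $\delta(r)>cr^N$ on $(0,r_0]$ for some $c>0$ and $N\in\mathbb N$.

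*Step 2: finitely many local formulas.* For an $m$-tuple $\phi$ of formulas in $\mathcal A_{l-1}$, consider the open semialgebraic set
$$
W_\phi=\{y:\ \phi\text{ is regular at }y,\ (y,\phi(y))\in\Omega\}.
$$
Let $\eta\in\mathcal R^l$ with $0<r=\|\eta\|\le r_0$. By transfer to the real closure of $\mathbb R(\eta)$, and from there to $\mathcal R$, the fibre of $\Omega(\mathcal R)$ over $\eta$ contains a ball of radius $cr^N$ whose centre $\beta$ is algebraic over $\mathbb R(\eta)$. Moreover $\|\beta\|<Cr^\gamma$.

If $r$ is infinitesimal, apply Lemma 3 with $M=N+1$ to each coordinate of $\beta$. This gives a point of $L_{l-1}(\eta)^m$ in the ball. If $r$ is not infinitesimal, then $\beta$ is bounded by a real number and the ball contains its standard part, a point of $\mathbb R^m$. In both cases $\eta\in W_\phi(\mathcal R)$ for some $\phi$.

By Lemma 1(vi), finitely many sets $W_\phi$ cover $\{0<\|y\|\le r_0\}$. The set for $\phi=0$ covers $\{\|y\|\ge r_0\}$. By Lemma 1(ii), we can therefore write
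$$
\mathbb R^l\setminus\{0\}=\bigcup_{j=1}^JW_j,\qquad W_j=\{p_{j1}>0,\dots,p_{js}>0\}\subset W_{\phi_j},
$$
with polynomials $p_{j\nu}$.

*Step 3: gluing.* Put $w_j=\prod_\nu\max(p_{j\nu},0)$. Define $\Gamma_i(0)=0$ and
$$
\Gamma_i(y)=\frac{\sum_jw_j(y)^K\phi_j(y)}{\sum_jw_j(y)^K},\qquad y\ne0, \tag{5}
$$
where $w_j^K\phi_j$ is set to zero outside $W_j$. This is a formula in $\mathcal A_{l-1}$.

Apply Lemma 1(iv) to the derivatives of $\phi_j$ of order at most $q$. For large $K$, all derivatives of $w_j^K\phi_j$ of order at most $q$ are then $O(w_j^2)$ on bounded subsets of $W_j$. Since $w_j$ is locally Lipschitz and vanishes outside $W_j$, the extension by zero is $C^q$.

By convexity, $\Gamma_i(y)\in\Omega_y$ for $y\ne0$. This gives the growth bound and, together with Definition 1(ii), inequality (2). ∎

**Remark 2.** The averaging in (5) follows [4, 10, 11]. The proof in [11] averages countably many constant controls, whereas (5) averages finitely many formulas. The formula depends on the system, and no bound on its length is asserted.

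### 3.3. The Number of Variables

To obtain a converse, we show that a polynomial system can prescribe its stabilizing law up to a quadratic error.

**Theorem 8.** Let $a:\mathbb R^l\to\mathbb R$ be continuous and semialgebraic, with $|a(y)|\le\|y\|$. There is a polynomial system (1), with $\mathbf n=1$, one input and $l$ outputs, such that:

- (i) it has a polynomial OCVLF triple with $V=\|x\|^2$ and the small control property;
- (ii) every continuous stabilizing law satisfies $|\Gamma(y)-a(y)|\le2\|y\|^2$ near $y=0$.

*Proof.* By Lemma 1(ii), the graph of $a$ is a finite union of sets $\{(y,z):q_{j1}\ge0,\dots,q_{js}\ge0\}$. For $w\in\mathbb R^s$, put
$$
Q(y,z,w)=\prod_j\sum_{\nu=1}^s\Big(w_\nu^2-(\|y\|^2+z^2)\,q_{j\nu}(y,z)\Big)^2 .
$$
Then $Q\ge0$, and $Q=0$ implies $z=a(y)$. Conversely, for small $y$ there is $w=O(\|y\|)$ with $Q(y,a(y),w)=0$. By Lemma 1(iv), there are $c>0$ and an integer $M\ge1$ such that $(z-a(y))^{2M}\le cQ$ on the unit ball.

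Take the state $x=(y,z,w,v)$ with $v\in\mathbb R$, the output $y$, and the dynamics
$$
\dot x=-\varphi(x,u)\,x,\qquad\varphi=cQ+v^{2M-1}(u-z)+v^{2M}+\|x\|^{4M+2}.
$$
Since $|v|^{2M-1}|a-z|\le v^{2M}+(a-z)^{2M}$, we have $\varphi(x,a(y))\ge\|x\|^{4M+2}$ on $S_1$. Thus $u=a(y)$ gives $\dot V\le-2V^{2M+2}$ there. As $a(0)=0$, claim (i) holds with $\Lambda(t)=-t^{2M+2}$, $\rho=1$ and $\mu(y)=2\|y\|$.

Let $\Gamma$ be a continuous stabilizing law. The closed-loop vector field is radial. If $\varphi(x,\Gamma(y))<0$ at some $x\ne0$, then a solution that starts at $x$ and moves on its ray never has norm below $\|x\|$. Hence $\varphi(x,\Gamma(y))\ge0$ for all small $x\ne0$.

Evaluate this inequality at $z=a(y)$, at $w$ as above, and at $v=\pm\|y\|^2$. Since $\|x\|=O(\|y\|)$, we obtain
$$
\|y\|^{4M-2}\,|\Gamma(y)-a(y)|\le\|y\|^{4M}+O(\|y\|^{4M+2}).
$$
This proves (ii). ∎

**Theorem 9.** For $l\ge2$ and $k\ge0$, the following statements are equivalent.

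- (a) Every system (1) with all $l_i\le l$ that has a semialgebraic OCVLF triple with the small control property is stabilized by a continuous decentralized law in $\mathcal A_k$.
- (b) The same holds for the subclass of polynomial systems with $\mathbf n=1$, one input, $l$ outputs, $V=\|x\|^2$ and polynomial $\Lambda$.
- (c) Every semialgebraic function $\mathbb R^{l-1}\to\mathbb R$ belongs to $\mathcal A_k$.

*Proof.* Assume (c). Each operation (F3$_{l-1}$), extended by zero, is a semialgebraic function of $l-1$ variables. Hence every function in $\mathcal A_{l-1}$ is given by a formula in $\mathcal A_k$, and (a) follows from Theorem 7. Statement (b) is a special case of (a).

Assume (b). First let $\alpha$ be continuous and semialgebraic on the unit sphere of $\mathbb R^l$, scaled so that $|\alpha|\le1$. Apply Theorem 8 to $a(y)=\|y\|\alpha(y/\|y\|)$, with $a(0)=0$. By (b), the resulting system has a continuous stabilizing law $\Gamma\in\mathcal A_k$. Theorem 8(ii) gives $\Gamma(r\theta)/r\to\alpha(\theta)$ for every unit vector $\theta$. By Lemma 4, $\alpha\in\mathcal A_k$.

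Now let $\alpha$ be any semialgebraic function on $\mathbb R^{l-1}$. Identify this space with the punctured sphere by stereographic projection, which is rational in both directions. By Lemma 1(v) and (F2), it suffices to express $\alpha$ on a locally closed semialgebraic set $X$ on which it is continuous.

Let $w$ be the distance to the closed set $\operatorname{cl}X\setminus X$, where the closure is taken in the sphere. Put $w=1$ if this set is empty. By Lemma 1(iv) and (v), some $w^N\alpha$ extends from $X$ to a continuous semialgebraic function on the sphere. This extension and $w^N$ both belong to $\mathcal A_k$ by the preceding case, and their quotient on $X$ is $\alpha$. This proves (c). ∎

### 3.4. A System without a Closed-Form Controller

With two outputs, the operations (F4) and (F5$_D$) cannot replace the algebraic functions in Theorem 7. In the system below each subsystem measures its entire state, so the obstruction is due to decentralization alone.

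Let $d\ge5$ be odd, $\xi=(\xi_1,\xi_2)\in\mathbb R^2$ and $\zeta\in\mathbb R$. Consider
$$
\begin{aligned}
\dot\xi&=-\big[P(\xi,\zeta)(\zeta-u_1)+\|\xi\|^{d+3}\big]\,\xi,&\qquad y_1&=\xi,\\
\dot\zeta&=\zeta^{d+2}\big(4\|\xi\|^2-\zeta^2\big),&y_2&=\zeta,
\end{aligned} \tag{6}
$$
where $P(\xi,\zeta)=\zeta^d+\|\xi\|^{d-1}(\zeta-\xi_1)$. The system is polynomial with integer coefficients, and its second subsystem is unactuated.

**Theorem 10.** For every odd $d\ge5$, system (6) has the following properties.

- (i) On every ball it has a polynomial OCVLF triple with $V=(\|\xi\|^2,\zeta^2)$ and the small control property. It is globally asymptotically stabilized by the Lipschitz decentralized law
$$
u_1=\|\xi\|\,B_d(\xi_1/\|\xi\|),\qquad u_1=0\ \text{ at }\xi=0, \tag{7}
$$
and also by the centralized linear law $u_1=\zeta$.
- (ii) Let $\Gamma\in\mathcal E_{d-1}$ be defined on a punctured neighbourhood of $\xi=0$, and not necessarily continuous. Under $u_1=\Gamma(\xi)$ the origin is unstable: there is $r_1>0$ such that classical solutions starting arbitrarily near the origin reach $\|\xi\|=r_1$.

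*Proof.* (i) The law (7) is smooth away from zero and positively homogeneous of degree one, so it is Lipschitz. It is the zero of the increasing function $P(\xi,\cdot)$. Both laws therefore give $P(\xi,\zeta)(\zeta-u_1)\ge0$. With $p=(d+5)/2$,
$$
\dot V_1\le-2V_1^p,\qquad\dot V_2=8V_1V_2^{p-1}-2V_2^p\le8^pV_1^p-V_2^p .
$$
Define the quasimonotone map
$$
\Lambda_1(z)=-z_1^p+\frac{z_2^p}{8\cdot9^p},\qquad\Lambda_2(z)=9^pz_1^p-\frac{z_2^p}{2}. \tag{8}
$$
Then $\dot V_i<\Lambda_i(V)$ for $i=1,2$ at every nonzero state. Moreover,
$$
2\cdot9^p\Lambda_1(z)+\Lambda_2(z)=-9^pz_1^p-\tfrac14z_2^p .
$$
So $2\cdot9^pz_1+z_2$ is a strict Lyapunov function for the comparison system, and $2\cdot9^pV_1+V_2$ is a radially unbounded one for the closed loop. Since (7) satisfies $|u_1|\le\|\xi\|$, Definition 1 and the small control property hold.

(ii) Apply Lemma 6 with $\Sigma$ the set of constants in $\Gamma$, and choose $\tau\in(-1,1)$ with $B_d(\tau)\notin H_\tau$. The coordinates of $\theta=(\tau,\sqrt{1-\tau^2})$ lie in $H_\tau$. By Lemma 5, $\Gamma(r\theta)$ is continuous for small $r>0$, and
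$$
b=\lim_{r\to0^+}\Gamma(r\theta)/r\in H_\tau\cup\{\pm\infty\}
$$
exists. In particular, $b\ne B_d(\tau)$.

Since $|B_d(\tau)|<1$, we can choose $s$ strictly between $B_d(\tau)$ and $b$ with $0<|s|<2$. The quantities $s^d+s-\tau$ and $s-b$ have opposite signs. Hence there is $c>0$ such that
$$
(s^d+s-\tau)\big(s-\Gamma(r\theta)/r\big)\le-c\qquad\text{for small }r>0. \tag{9}
$$
Consider solutions of the form $\xi=r\theta$, $\zeta=sw$. They satisfy
$$
\dot r=-r\big[P(r\theta,sw)\big(sw-\Gamma(r\theta)\big)+r^{d+3}\big],\qquad\dot w=s^{d+1}w^{d+2}(4r^2-s^2w^2).
$$
The right-hand side is continuous for small $r>0$, so classical solutions exist there. On the diagonal $w=r$, inequality (9) gives
$$
\dot r-\dot w\ge cr^{d+2}-\big(1+s^{d+1}(4-s^2)\big)r^{d+4}.
$$
This is positive for $0<r\le r_1$ if $r_1$ is small. In the triangle $0<w\le r\le r_1$ we also have
$$
\dot w\ge s^{d+1}(4-s^2)\,w^{d+4}>0,
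$$
because $d+1$ is even.

Take any initial point with $0<w(0)<r(0)<r_1$. While $r<r_1$, the solution cannot reach the diagonal, and $w$ increases at a rate bounded below by a positive constant. The solution must therefore reach $r=r_1$ in finite time. ∎

**Remark 3.** Any finite collection of operations (F3$_k$) lies in some $\mathcal E_D$. Taking $d>D$ shows that no finite collection of algebraic functions, added to (F1), (F2) and (F4), serves all systems with two outputs. Theorem 10 concerns stability of the origin under static laws. It does not address dynamic controllers or practical stabilization.

## 4. Examples

The first example shows how a scalar output avoids the obstruction of Theorem 10. The second applies Theorem 9 to four outputs.

**Example 1.** Take (6) with $d=5$, but let $\xi$ be scalar and put
$$
P(\xi,\zeta)=\zeta^5+\xi^4(\zeta-\xi-\xi^2).
$$
The zero of $P(\xi,\cdot)$ is $a(\xi)=\xi B_5(1+\xi)$, so the natural controller again involves an unsolvable quintic. Let $u_1$ be the Taylor polynomial of $a$ at zero of degree seven. Then $|u_1-a(\xi)|\le C\xi^8$ near zero. Since $P(0,0)=0$, on a sufficiently small ball we have
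$$
P(\xi,\zeta)(\zeta-u_1)\ge-|P(\xi,\zeta)|\,|u_1-a(\xi)|\ge-\tfrac14\xi^8 .
$$
Hence $\dot V_1\le-\tfrac32V_1^5$, and this polynomial law satisfies (2) with the comparison map (8).

Here the quintic has to be solved only once, to obtain the constant $B_5(1)$. In Theorem 10, the coefficient of $\|\xi\|$ varies with the direction of $\xi$. The $l-1$ variables in Theorem 7 account for this dependence on direction.

**Example 2.** By Theorem 7, algebraic functions of three variables suffice for subsystems with four outputs. Suppose that two variables sufficed, even just for the polynomial systems in Theorem 9(b). Then the smallest real root of
$$
s^7+t_1s^3+t_2s^2+t_3s+1=0
$$
would belong to $\mathcal A_2$ as a function of $(t_1,t_2,t_3)$. On some open set all case distinctions in its formula would be constant. There the root would be a superposition of algebraic functions of two variables.

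Hilbert conjectured that no such expression exists. This is the algebraic form of his thirteenth problem, and it remains a conjecture [20, 21]. If it is true, then Theorem 7 is optimal for $l=4$.

## 5. Conclusion

For semialgebraic systems having a semialgebraic OCVLF triple with the small control property, the output dimension governs which functions are needed in a static decentralized controller. Radicals suffice for one output, and algebraic functions of $l-1$ variables suffice for $l$ outputs. For two outputs this bound is optimal, and none of the classes $\mathcal E_D$ suffices. For three or more outputs, optimality is not proved here. It has been shown to be equivalent to a superposition problem for semialgebraic functions, and for four outputs it follows from Hilbert's conjecture. Bounds on the length of the formula (5) remain to be found.
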